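# Pan-Private Density Estimation in a Few Passes

Claude

*Autonomous unpublished manuscript*

**Abstract:** Dwork, Naor, Pitassi, Rothblum and Yekhanin showed how to count the distinct users in a stream with user-level $\varepsilon$-differential privacy against an intruder who reads the memory once. With $n$ possible users their error is of order $\sqrt n/\varepsilon$, and no one-pass algorithm avoids the factor $\sqrt n$. We show that this factor disappears if the stream can be read again.

Assume $\varepsilon\le1$, a small constant failure probability and, for accuracy only, a known bound $N$ on the number of appearances of a user. Two passes give error $O(\varepsilon^{-2}\log n)$. For every $p\ge3$, the optimal error with $p$ passes is
$$\Theta\big(\min\{n,\ 1/\varepsilon+1/(p\varepsilon^2)\}\big).$$
Space improves too. For any density error $\alpha$ down to the order $1/(\varepsilon^2n)$, three passes need $O(1/\alpha^2+1/(\alpha\varepsilon^2))$ words in place of $O(1/(\alpha^2\varepsilon^2))$, and $N$ adds only $O(\log\log N)$ bits to a word. With six passes and space nearly linear in $nN$, error $O(\varepsilon^{-2})$ extends to the sum of any $[0,1]$-valued function of the users' frequencies.

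**Keywords:** Pan Privacy, Distinct Elements, Multi-Pass Streaming

## 1 Introduction

Suppose a health agency wants to know how many people visited at least one of several clinics. The clinics stream their records to the agency, and a patient may appear many times and at many clinics. The agency's memory could be seized at any moment, so it should reveal almost nothing about any patient, even when combined with the published answer. This requirement is *user-level pan-privacy*, introduced by Dwork, Naor, Pitassi, Rothblum and Yekhanin [1].

Their basic result [1, Theorem 3.2] is a one-pass estimator for the *density*, the fraction of the $n$ possible users who appear. To reach additive error $\alpha$ with probability $1-\beta$, it tracks $O(\log(1/\beta)/(\alpha^2\varepsilon^2))$ sampled users; this explicit count is worked out in [2]. When it tracks everybody, its error in the number of distinct users is $O(\sqrt{n\log(1/\beta)}/\varepsilon)$. For constant $\varepsilon$, every one-pass pan-private algorithm has error $\Omega(\sqrt n)$ [3, 4]. In contrast, a curator with safe memory achieves $O(\log(1/\beta)/\varepsilon)$ [5].

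Pan-privacy remains meaningful when the records continue to exist somewhere the intruder cannot reach, as [1] points out. In our example the clinics keep their records and can send them again. We ask how much this helps. Averaging $p$ runs of the one-pass estimator reduces its error by only a factor of about $\sqrt p$. We show that a second pass can instead cancel the noise used in the first.

**Results.** Throughout, $n\ge2$, $0<\varepsilon\le1$, $0<\beta\le1/16$, and
$$L=\ln\frac1\beta,\qquad E_p=\Big(\frac1\varepsilon+\frac1{p\varepsilon^2}\Big)L .$$
Our algorithms have pure, user-level $\varepsilon$-pan-privacy against one unannounced intrusion, on all streams. They are accurate with probability $1-\beta$ on every stream in which no user appears more than $N$ times, where $N$ is known in advance.

- **Two passes** count the distinct users with error $O(\varepsilon^{-2}L\log n)$ (Theorem 3.5).
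- **Three or more passes** give error $O(\min\{n,E_p\})$ (Theorem 3.5). Three passes thus remove the dependence on $n$, and $O(1/\varepsilon)$ passes match a curator with safe memory.
- **This error is optimal** up to a constant factor, simultaneously in $n$, $\varepsilon$, $\beta$ and $p\ge3$. The lower bound allows unlimited space and uses streams in which each user appears at most twice (Theorem 5.1).
- **The space is smaller.** For density error $\alpha$ down to the order $E_p/n$, and $p\ge3$, we use $O(E_p/\alpha+L/(p\alpha^2))$ words. For three passes this is $O(L/\alpha^2+L/(\alpha\varepsilon^2))$. For two passes, $E_p$ is replaced by $E_2\ln(2/\alpha)$.
- **The other statistics of [1] improve as well.** The same upper bounds hold for $t$-incidence (Corollary 4.1). With $p\ge6$ passes and space nearly linear in $nN$, the sum of any $[0,1]$-valued function of the frequencies can be estimated with error $O(E_p)$ (Theorem 4.2). This covers cropped means, after scaling, and heavy hitters with an exact threshold.

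These results need two things that Theorem 3.2 of [1] does not: another pass, and the bound $N$. The extra pass is unavoidable for error $o(\sqrt n)$, by [3, 4]. At the smallest values of $\alpha$, our space bound for density can be quadratic in $n$. We do not know whether the logarithm in the two-pass error is necessary.

### 1.1 Related Work

Digalakis, Karystinos and Garofalakis [2] tune the randomized response and the sampling in the estimator of [1]. Mir, Muthukrishnan, Nikolov and Wright [3] handle deletions and prove the $\Omega(\sqrt n)$ lower bound. Balcer, Cheu, Joseph and Mao [4] strengthen that bound to $\Omega(\sqrt{n/\varepsilon})$ for large $n$. Ghazi, Kamath, Kumar and Manurangsi [6] estimate the whole anonymized histogram under event-level pan-privacy. All of these works use one pass. We know of no earlier multi-pass bounds for pan-private density estimation.

McGregor et al. [7] prove an $\Omega(\sqrt n/\log n)$ error bound for two-party private inner product, for constant $\varepsilon$ and any number of rounds. This might suggest that further passes are useless. However, their bound needs the entire transcript to be private, whereas an intruder sees a single state.

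Our cancellation of noise is inspired by catalytic computation [8]. The pattern of moving through a table according to the input, changing the table, and retracing the moves comes from Potechin [9]; see also Cook and Mertz [10]. The index computation in Section 4 is a version of that construction. Becker et al. [11] and Kaplan, Kaplan and Kaplan [12] use catalytic memory to compute frequency moments exactly in a few passes. The concern of these works is memory. Privacy adds a different constraint: the tables and the partial result must hide each user when they are seen together.

From [1] we take user sampling, randomly shifted modular counters and reduction modulo a random prime. Adding noise to a counter at both the start and the end is standard [13]. Our lower bound is related to the information bounds of [7] and the hybrid argument of Cheu and Ullman [14].

## 2 Definitions

A stream $S$ is a finite sequence over a universe $X$ of $n$ users. We write $n_x$ for the number of appearances of $x$, and call $S$ *$N$-bounded* if $n_x\le N$ for all $x$. We assume $N\ge2$. The density of $S$ is $d=|\{x:n_x>0\}|/n$. Two sequences are *$x$-adjacent* if deleting every appearance of $x$ makes them equal.

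**Passes and states.** A $p$-pass algorithm reads $S$ from start to end $p$ times. It updates its state after each symbol and at the end of each pass. The last update produces the output and erases the state. As in [1], updates are atomic and may use fresh coins. Everything remembered between updates is part of the state. States and outputs range over countable sets.

**Definition 2.1.** A $p$-pass algorithm is *$\varepsilon$-pan-private* if the following holds for every user $x$, every pass, and all streams $S=UV$ and $S'=U'V'$ such that $S,S'$ are $x$-adjacent and $U,U'$ are $x$-adjacent. Let $\mathrm{View}$ consist of the state after the prefix $U$ in that pass, together with the final output, on input $S$. Define $\mathrm{View}'$ in the same way from $U'$ and $S'$. Then, for every set $F$,
$$\Pr[\mathrm{View}\in F]\le e^\varepsilon\Pr[\mathrm{View}'\in F].$$

For $p=1$ this is Definition 2.3 of [1] with a single output. There is no secret storage, and the algorithm is not told of the intrusion. We promise nothing against a second intrusion.

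**Noise.** For $\eta>0$, let $\gamma_\eta$ be the distribution on $\mathbb Z$ with $\gamma_\eta(z)\propto e^{-\eta|z|}$. It satisfies
$$e^{-\eta|y|}\le\frac{\gamma_\eta(z-y)}{\gamma_\eta(z)}\le e^{\eta|y|},\qquad \Pr_{Z\sim\gamma_\eta}[|Z|>t]\le2e^{-\eta t}.\tag{1}$$

## 3 Density Estimation

The one-pass estimator protects each user with independent noise of size about $1/\varepsilon$, and these noises add up to $\sqrt n/\varepsilon$. Storing them for later subtraction would destroy privacy. Their *sum* is much safer to store. One user affects it by about $1/\varepsilon$, so a single further noise of size about $1/\varepsilon^2$ protects everybody. The difficulty is to arrange that the noise present at the end is the noise whose sum was stored.

We give each user a table of noise values and a random pointer into it. At the start, we subtract the entry under the pointer from a global accumulator. During the first pass, each appearance of the user moves the pointer forward. We then add 1 to the entry that the pointer has reached. During the second pass, each appearance moves the pointer back. Finally, we add the entry under the pointer to the accumulator.

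The same entry is subtracted and added, so its noise cancels. What remains is 1 if the first pass left the pointer at its starting entry, and 0 otherwise. The first case always occurs for an absent user, and hashing controls how often it occurs for a user who is present. At any single moment, the pointer is uniform and the added 1 is hidden in the noise of the table.

### 3.1 Testing Two Indices for Equality

We first isolate the operations on one table.

**Definition 3.1.** A *tester of length $\tau$* works on a table of $q$ registers in steps $0,\dots,\tau$. Even steps receive an index $i$ and odd steps receive an index $j$, both in $\{0,\dots,q-1\}$. Step 0 creates the table. Each step may use fresh coins, change the table, and issue an integer *credit*. Only the table is passed between steps.

The tester is *hiding* if, after each step, the probability of any given table changes by a factor of at most $e^{\varepsilon/2}$ when $(i,j)$ is replaced by any other pair.

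We want the credits to be small and to sum to $\mathbf 1[i=j]$. Figure 1 implements the idea above. Its registers wrap around, which keeps the credits bounded.

> **Short Tester** $(\varepsilon,\alpha)$
>
> Let $B=\lceil(8/\varepsilon)\ln(100/\alpha)\rceil$, and let $\pi(u)\propto e^{-\varepsilon|u|/4}$ on $\{-B,\dots,B\}$.
>
> **Step 0.** Draw $u_0,\dots,u_{q-1}$ independently from $\pi$. Credit $-u_i$.
>
> **Step 1.** Increase $u_j$ by 1, with $B$ wrapping around to $-B$. Credit 0.
>
> **Step 2.** Credit $u_i$.

Figure 1: A tester of length 2

**Claim 3.2.** *For $0<\alpha\le1$, the short tester is hiding, and the absolute values of its credits sum to at most $2B$. The total credit is $\mathbf 1[i=j]$ except with probability at most $\alpha/(100B)$, in which case it is off by $2B+1$.*

*Proof.* After step 0 the table has law $\pi^q$. After steps 1 and 2, the probability of a table $u$ is $\pi^q(u)\cdot\pi(u_j-1)/\pi(u_j)$, with cyclic subtraction. The last ratio lies in $[e^{-\varepsilon/4},e^{\varepsilon/4}]$, including at the wrap, where $\pi(B)=\pi(-B)$. Hence the tester is hiding. The bound on the credits is immediate.

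The total is wrong only if $i=j$ and this register starts at $B$. It is then $-2B$ in place of 1. At least $B$ integers $u$ have $|u|\le B/2$, and each satisfies $\pi(u)\ge e^{\varepsilon B/8}\pi(B)$. So $\pi(B)\le e^{-\varepsilon B/8}/B\le\alpha/(100B)$. □

The logarithm in $B$ is the cost of making a wrap unlikely. With one more step we can avoid errors entirely. We read a cyclic register using two different rulers, whose jumps lie at opposite points of the cycle. The register advances either in step 1, measured by the first ruler, or in step 2, measured by the second. The choice is random, and is biased so that neither ruler is ever used across its jump.

For $u\in\mathbb Z_{2B}$, let $h(u)$ be its representative in $\{1,\dots,2B\}$, and let $g(u)=h(u-B)$. Let $\phi(u)$ be the cyclic distance from $u$ to 0, divided by $B$. Put $w(u)=1-\phi(u)+\phi(u-1)$. For $B\ge2$:

- $h(u+1)-h(u)=1$ unless $u=0$, and $\phi(0)=0$;
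- $g(u+1)-g(u)=1$ unless $u=B$, and $\phi(B)=1$;
- $w(u)\in\{1-1/B,\,1+1/B\}$, and $0\le\phi(u-1)/w(u)\le1$.

> **Exact Tester** $(\varepsilon)$
>
> Let $B=\lceil8/\varepsilon\rceil+1$.
>
> **Step 0.** Draw $u_0,\dots,u_{q-1}$ independently and uniformly from $\mathbb Z_{2B}$. Credit $-h(u_i)$.
>
> **Step 1.** Draw a bit $\xi_j$ with mean $\phi(u_j)$, and set $u_j\leftarrow u_j+\xi_j$. For each $l\ne j$, independently draw a decoy bit $\xi_l$ with mean $\phi(u_l-1)/w(u_l)$. Store each bit with its register. Credit $-g(u_j)$, using the new value of $u_j$.
>
> **Step 2.** Credit $h(u_i)$. Then set $u_i\leftarrow u_i+1-\xi_i$, and erase all the bits.
>
> **Step 3.** Credit $g(u_j)$.

Figure 2: A tester of length 3

**Claim 3.3.** *The exact tester is hiding. Every partial sum of its credits has absolute value at most $4B$, and the total is always $\mathbf 1[i=j]$.*

*Proof.* Two credits lie in $[-2B,-1]$ and two lie in $[1,2B]$, which bounds the partial sums.

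If $i\ne j$, register $i$ does not change between its two readings, and neither does register $j$. The total is therefore 0. If $i=j$, let $u$ be the register's initial value and $\xi$ its bit. The total is
$$\big(h(u+\xi)-h(u)\big)+\big(g(u+1)-g(u+\xi)\big).$$
When $\xi=1$ we have $u\ne0$, so this is $1+0$. When $\xi=0$ we have $u\neq B$, so it is $0+1$.

It remains to show that the tester is hiding. For fixed $(i,j)$, the registers are independent after every step. After step 0 they are uniform. After step 1, each register $l\ne j$ satisfies
$$\Pr[(u_l,\xi_l)=(v,1)]=\frac{\phi(v-1)}{2B\,w(v)},\qquad \Pr[(u_l,\xi_l)=(v,0)]=\frac{1-\phi(v)}{2B\,w(v)}.\tag{2}$$
For register $j$, both probabilities are multiplied by $w(v)$. So the probability of a table is $w(u_j)$ times a quantity that does not depend on $(i,j)$.

Consider the table after step 2, which step 3 leaves unchanged. If $i=j$, that register has advanced by exactly 1, and the table is uniform. If $i\ne j$, register $i$ ends at $v$ exactly when it held $(v,1)$ or $(v-1,0)$. By (2), the probability of a table $u$ is the uniform probability times
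$$w(u_j)\left(\frac{\phi(u_i-1)}{w(u_i)}+\frac{1-\phi(u_i-1)}{w(u_i-1)}\right).$$
The expression in parentheses is a convex combination of two values of $1/w$.

Thus after each step the law of the table is within a factor $(B+1)/(B-1)\le e^{2/(B-1)}\le e^{\varepsilon/4}$, in both directions, of a law that does not depend on $(i,j)$. □

### 3.2 The Estimator

The algorithm runs $R$ rounds of $\tau$ passes each and ignores any passes left over.

- For $p=2$, it uses the short tester, with $\tau=2$, $R=1$ and $E=E_2\ln(2/\alpha)$.
- For $p\ge3$, it uses the exact tester, with $\tau=3$, $R=\lfloor p/3\rfloor$ and $E=E_p$.

Let $B$ be the parameter of the chosen tester, and let $C$ be a large absolute constant. The sample size and table size are
$$m=\min\Big\{n,\Big\lceil C\Big(\frac E\alpha+\frac L{p\alpha^2}\Big)\Big\rceil\Big\},\qquad q=\max\Big\{2,\Big\lceil\frac{CL}{pm\alpha^2}\Big\rceil\Big\}.$$
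A *trial* is the work done for one sampled user in one round, so there are $T=Rm$ trials. Put $W=4B+R$ and $\eta=\varepsilon/(8W)$.

Let $\mathcal P$ consist of the first $\lceil32\log_2N/\alpha\rceil$ primes that are at least $32/\alpha$. For $c\in\mathbb Z_Q$, let $\mathrm{idx}(c)$ be its representative in $\{0,\dots,Q-1\}$, reduced modulo $q$.

> **Multi-Pass Density Estimator** $(p,N,\varepsilon,\alpha,\beta)$
>
> **Init.** Draw $Z\sim\gamma_\eta$ and set the accumulator $A\leftarrow Z$. The accumulator is kept modulo $4T+1$. Each credit is added to $A$ when it is issued. Neither $Z$ nor the credits are stored separately.
>
> **Start of a round.** Choose a fresh uniformly random set $M\subseteq X$ of size $m$. For each $x\in M$, independently draw a uniform prime $Q_x\in\mathcal P$ and independent uniform $a_x,c_x\in\mathbb Z_{Q_x}$. Run step 0 of a new tester for $x$, with index $\mathrm{idx}(c_x)$.
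>
> **Processing.** In pass $s\in\{1,\dots,\tau\}$ of the round, each appearance of $x\in M$ causes $c_x\leftarrow c_x+(-1)^{s-1}a_x$.
>
> **End of pass $s$.** For each $x\in M$, run step $s$ of its tester with index $\mathrm{idx}(c_x)$. If $s=\tau$, erase everything except $A$ and the pass number.
>
> **Output.** Draw a fresh $Z'\sim\gamma_\eta$. Let $\hat A$ be the representative of $A+Z'$ in $[-2T,2T]$. Output $\hat d=\frac q{q-1}(1-\hat A/T)$.

Figure 3: Multi-Pass Density Estimator

Let $c_x^0$ be the initial pointer of a trial. The pointer equals $c_x^0+n_xa_x$ after an odd pass of the round and $c_x^0$ after an even one. So the tester runs as in Definition 3.1, with
$$i=\mathrm{idx}(c_x^0),\qquad j=\mathrm{idx}(c_x^0+n_xa_x).\tag{3}$$

**Claim 3.4.** *If $n_x=0$ then $i=j$. If $1\le n_x\le N$ then $|\Pr[i=j]-1/q|\le\alpha/16$.*

*Proof.* The first part is immediate. For the second, at most $\log_2N$ primes divide $n_x$, so $Q_x$ divides it with probability at most $\alpha/32$. For any other prime, $c_x^0+n_xa_x$ is uniform and independent of $c_x^0$. Its index then takes each value with probability within $1/Q_x\le\alpha/32$ of $1/q$. □

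**Theorem 3.5.** *There is an absolute constant $C$ such that the following holds for all $p\ge2$, $0<\varepsilon\le1$, $0<\beta\le1/16$ and $0<\alpha\le1$ with $\alpha n\ge CE$. The estimator of Figure 3 is $\varepsilon$-pan-private. On every $N$-bounded stream, its output is within $\alpha$ of the density with probability at least $1-\beta$. Its state consists of*
$$O\Big(\frac E\alpha+\frac L{p\alpha^2}\Big)$$
*words of $O(\log(np)+\log\log N)$ bits.*

*In particular, the number of distinct users in an $N$-bounded stream can be estimated with error $O(\varepsilon^{-2}L\log n)$ in two passes, and with error $O(\min\{n,E_p\})$ in $p\ge3$ passes.*

*Proof.*

**Privacy.** Fix $x$, the two streams and the intrusion point as in Definition 2.1. Condition on the samples of all rounds and on all coins used for users other than $x$. These have the same distribution in both executions. Given them, the other users' stored data and credits are also the same in both.

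Let $\sigma$ be the data stored for $x$ at the intrusion: $Q_x,a_x,c_x$ and the table, or nothing if $x$ has no current trial. Let $y$ be the sum of the credits of $x$ before the intrusion, and $y'$ the sum of those after it. In both executions, the view is the same function of
$$(\sigma,\ Z+y,\ Z'+y').\tag{4}$$
Indeed, the second entry determines the accumulator at the intrusion, and the sum of the last two determines the output.

We first compare the two laws of $\sigma$, assuming that $x$ has a current trial. The current pointer is $c_x=c_x^0+\lambda a_x$, where the integer $\lambda$ is fixed by the stream and the intrusion point. Hence $(Q_x,a_x,c_x)$ has the same law in both executions. Given this triple, each execution determines $c_x^0$, and so determines a pair $(i,j)$ by (3). The tester's coins are independent of the triple, and both executions have completed the same number of tester steps. Since the tester is hiding, the two laws of $\sigma$ agree pointwise within a factor $e^{\varepsilon/2}$.

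Next, $|y|,|y'|\le W$ always. For the short tester this follows from Claim 3.2. For the exact tester, Claim 3.3 shows that a current trial contributes at most $4B+1$ in absolute value to either sum, and every other trial contributes 0 or 1. There are at most $R$ trials of $x$ in all.

The variables $Z,Z'$ are independent of each other and of $(\sigma,y,y')$. So (4) takes the value $(\sigma_0,z,z')$ with probability
$$\mathbb E\big[\mathbf 1[\sigma=\sigma_0]\,\gamma_\eta(z-y)\,\gamma_\eta(z'-y')\big].$$
By (1), this is within a factor $e^{2\eta W}=e^{\varepsilon/4}$ of $\Pr[\sigma=\sigma_0]\gamma_\eta(z)\gamma_\eta(z')$. The two executions therefore differ by a factor of at most $e^{\varepsilon/4}e^{\varepsilon/2}e^{\varepsilon/4}=e^\varepsilon$. This argument uses no bound on $n_x$.

**Utility.** Since $R\ge p/5$ and $\alpha n\ge CE$, the parameters satisfy
$$\alpha m\ge CE,\qquad \alpha^2Tq\ge CL/5,\qquad\text{and either }m=n\text{ or }\alpha^2T\ge CL/5.\tag{5}$$
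For both testers we also have $E\ge L/2$ and $W/R=O(\varepsilon E/L)$. All constants hidden in this part of the proof are independent of $C$.

Let $\bar d$ be the fraction of trials whose user appears in the stream, and let $Y$ count those among them with $i=j$. Let $\Delta$ be the sum, over all trials, of the total credit minus $\mathbf 1[i=j]$. Then
$$\hat A\equiv T(1-\bar d)+Y+\Delta+Z+Z'\pmod{4T+1}.\tag{6}$$
For large $C$, each of the following bounds fails with probability at most $\beta/4$.

1. *$|\bar d-d|\le\alpha/4$.* If $m=n$, then $\bar d=d$. Otherwise, sampling without replacement has a moment generating function no larger than sampling with replacement [15], and the rounds are independent. Hoeffding's bound gives failure probability at most $2e^{-\alpha^2T/8}\le2e^{-CL/40}$.

2. *$|Y-T\bar d/q|\le\alpha T/8$.* Given the samples, $Y$ is a sum of independent indicators. By Claim 3.4, its mean is within $\alpha T/16$ of $T\bar d/q$, and its variance is at most $T(1/q+\alpha/16)$. Bernstein's inequality bounds the probability of a further deviation of $\alpha T/16$ by $2\exp(-\Omega(\min\{\alpha^2Tq,\alpha T\}))$. By (5), this is $2e^{-\Omega(CL)}$.

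3. *$|Z+Z'|\le\alpha T/8$.* By (1), the failure probability is at most $4e^{-\eta\alpha T/16}$. Moreover, $\eta\alpha T\ge C\varepsilon RE/(8W)=\Omega(CL)$.

4. *$|\Delta|\le\alpha T/8$.* For the exact tester, $\Delta=0$. For the short tester, let $K$ be the number of trials with a wrong total. Claim 3.2 and independence give $\mathbb E\,e^K\le\exp(2\alpha T/(100B))$. By Markov's inequality, $K\le2\alpha T/(100B)+2L$ except with probability $\beta^2\le\beta/4$. In that case $|\Delta|\le3BK\le0.06\,\alpha T+6BL$. This is at most $\alpha T/8$, because $BL=O(E)$ and $\alpha T\ge CE$.

Suppose all four bounds hold. The right side of (6) then lies in $[-2T,2T]$, so (6) is an equality of integers. Substituting it into the output gives
$$\hat d=\bar d-\frac q{q-1}\cdot\frac{(Y-T\bar d/q)+\Delta+Z+Z'}T .$$
Hence $|\hat d-d|\le\alpha/4+2\cdot3\alpha/8=\alpha$.

**Space.** The state holds $O(mq)=O(E/\alpha+L/(p\alpha^2))$ numbers. The hypothesis implies $1/\alpha,1/\varepsilon\le n$. Thus user names, registers, the accumulator and the pass number take $O(\log(np))$ bits each. The primes in $\mathcal P$ are polynomially bounded in $\log N$ and $1/\alpha$, so $Q_x,a_x,c_x$ take $O(\log n+\log\log N)$ bits.

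For the last assertion of the theorem, take $\alpha=CE_2\ln(2n)/n$ when $p=2$ and $\alpha=CE_p/n$ when $p\ge3$. If this value exceeds 1, output 0. □

Even without privacy, the Gap-Hamming bound [16] forces $\Omega(1/(p\alpha^2))$ bits of space for small $\alpha\ge n^{-1/2}$. So for three passes, constant $\beta$ and $n^{-1/2}\le\alpha\le\varepsilon^2$, the space in Theorem 3.5 is optimal up to the word length.

## 4 Incidence, Heavy Hitters and Cropped Means

The testers only compare two indices. We obtain other statistics by changing how those indices are computed.

**Corollary 4.1.** *For any given integer $0\le t\le N$, Theorem 3.5 also holds for the fraction of users who appear exactly $t$ times.*

*Proof.* In odd steps, use the index $\mathrm{idx}(c_x-ta_x)$. This replaces $n_x$ by $n_x-t$ in (3). Since $|n_x-t|\le N$ on an $N$-bounded stream, the proofs of Claim 3.4 and Theorem 3.5 apply with the condition $n_x\ne t$ in place of $n_x>0$. Output $1-\hat d$. □

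For a general property of $n_x$, we use a one-bit index that is flipped exactly when the property fails. Following [9], two passes can do this while keeping the data that determine the index uniformly distributed.

**Theorem 4.2.** *Let $f:\{0,\dots,N\}\to[0,1]$ and $p\ge6$. There is an $\varepsilon$-pan-private $p$-pass algorithm that, on every $N$-bounded stream, estimates $\sum_xf(n_x)$ with error $O(E_p)$ with probability at least $1-\beta$. The implied constant is absolute. The state has $nN\cdot\mathrm{polylog}(np/\varepsilon)$ bits.*

*Proof.* Suppose first that $f$ takes values in $\{0,1\}$, and extend it with period $N+1$. Run $R=\lfloor p/6\rfloor$ rounds. In each round every user has an exact tester with $q=2$. Define $W$, $\eta$ and the accumulator as in Section 3.2, with $T=Rn$.

At the start of a round, give each user an independent uniform pointer $c\in\mathbb Z_{N+1}$ and uniform bit array $G$ indexed by $\mathbb Z_{N+1}$. Every tester step uses the index $G[c]$. Between consecutive steps, do the following.

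1. Make a pass in which each appearance of the user increases $c$ by 1.
2. At the end of this pass, set $G[c-v]\leftarrow G[c-v]\oplus(1-f(v))$ for every $v\in\{0,\dots,N\}$.
3. Make a pass in which each appearance decreases $c$ by 1.

The pointer returns to its starting position, and the bit there is flipped exactly when $f(n_x)=0$. So the four tester steps receive indices $i,j,i,j$, with $i=j$ exactly when $f(n_x)=1$. A round takes six passes and adds $\sum_xf(n_x)$ to the accumulator. At the end, output $\hat A/R$, clipped to $[0,n]$.

**Privacy.** For a fixed stream and intrusion point, the current pair $(c,G)$ is the image of the initial pair under a bijection. It is therefore uniform, and together with the stream it determines $(i,j)$. The privacy proof of Theorem 3.5 now applies with $(c,G)$ in place of $(Q_x,a_x,c_x)$.

**Utility.** If $|Z+Z'|\le T$, then $\hat A=R\sum_xf(n_x)+Z+Z'$. Otherwise the clipped output has error at most $n<|Z+Z'|/R$. In both cases the error is at most $|Z+Z'|/R$. By (1), this is $O(WL/(\varepsilon R))=O(E_p)$ with probability at least $1-\beta$.

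**Real values.** Let $J=\lceil\log_2n\rceil$. Choose Boolean functions $f_1,\dots,f_J$ with $|f-\sum_s2^{-s}f_s|\le2^{-J}$. Run their estimators independently and in parallel, with parameters $\varepsilon_s=\varepsilon2^{-s/3}/4$ and $\beta_s=\beta2^{-s}$, and output the weighted sum. Since $\sum_s\varepsilon_s<\varepsilon$, the joint view is $\varepsilon$-private. With probability at least $1-\beta$, the error is at most
$$1+\sum_{s\ge1}2^{-s}\cdot O\big(2^{2s/3}(1+s)E_p\big)=O(E_p).$$
Each of the $J$ estimators stores one accumulator and $O(N+\log(n/\varepsilon))$ bits per user. □

Taking $f(v)=\mathbf 1[v\ge k]$ counts the $k$-heavy hitters of the input itself, whereas [1, Theorem 4.1] is accurate for a nearby stream. Taking $f(v)=\min(v,t)/t$ gives the $t$-cropped mean with error $O(tE_p/n)$. Both estimators use much more space than their one-pass counterparts in [1].

## 5 Lower Bounds

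The term $L/\varepsilon$ in $E_p$ is forced by the privacy of the output alone. The term $L/(p\varepsilon^2)$ is forced by the privacy of the state.

**Theorem 5.1.** *There is an absolute constant $c_0>0$ such that the following holds for all $p\ge1$, $0<\varepsilon\le1$ and $0<\beta\le1/16$. For every $\varepsilon$-pan-private $p$-pass algorithm, there is a 2-bounded stream on which its estimate of the number of distinct users has error at least $c_0\min\{n,E_p\}$ with probability greater than $\beta$.*

The hard streams have two halves, which list either the same users or disjoint sets of users. A private state depends only weakly on which users were chosen. So the algorithm behaves much as it would if every half of every pass were drawn afresh, and that experiment is the same in both cases.

Fix $1\le r\le n/2$ and distinct users $z_{l,0},z_{l,1}$ for $1\le l\le r$. For $b\in\{0,1\}^r$, let $\bar b$ be its complement, and put
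$$H(b)=z_{1,b_1}\cdots z_{r,b_r},\qquad S_0(b)=H(b)H(b),\qquad S_1(b)=H(b)H(\bar b).$$
The streams $S_0(b)$ and $S_1(b)$ have $r$ and $2r$ distinct users, respectively. Let $\mu^\theta$ be the law of the output on $S_\theta(b)$ for uniform $b$.

**Claim 5.2.** *There is a distribution $\nu$ such that $\mathrm{KL}(\nu\,\|\,\mu^\theta)\le pr\varepsilon^2$ for both $\theta=0$ and $\theta=1$.*

*Proof.* Split the execution into $2p$ half-passes. Include each end-of-pass update in the half-pass before it, and regard the output as the last state. Let $\nu_s$ be the law of the state after $s$ half-passes when each half-pass reads $H(b')$ for a fresh uniform $b'$. Put $\nu=\nu_{2p}$. This does not depend on $\theta$.

Now fix $\theta$. Let $\mu_{s,b}$ be the law of the state after $s$ half-passes on $S_\theta(b)$, and let $\mu_s=\mathbb E_b\,\mu_{s,b}$. Let $P_{s,b}$ be the transition kernel of the next half-pass on this stream. Since $b$ and $\bar b$ are both uniform,
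$$\mu_{s+1}=\mathbb E_b[\mu_{s,b}P_{s,b}],\qquad\nu_{s+1}=\mathbb E_b[\nu_sP_{s,b}].$$

Flipping one bit of $b$ changes the appearances of two users. Applying Definition 2.1 twice shows that $\mu_{s,b}(\omega)$ changes by a factor of at most $e^{2\varepsilon}$, for every state $\omega$. In particular, all the $\mu_{s,b}$ have the same support. For $\omega$ in this support, $\psi(b)=\ln\mu_{s,b}(\omega)$ changes by at most $2\varepsilon$ when one bit is flipped.

The moment form of the bounded differences inequality [17] says that a function $\psi$ of $r$ independent variables, with differences at most $\delta$, satisfies $\ln\mathbb E e^\psi-\mathbb E\psi\le r\delta^2/8$. Therefore, for each such $\omega$,
$$\mathbb E_b\ln\frac{\mu_s(\omega)}{\mu_{s,b}(\omega)}\le\frac{r\varepsilon^2}2.$$
If $\mathrm{KL}(\nu_s\|\mu_s)$ is finite, joint convexity and data processing now give
$$\begin{aligned}
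\mathrm{KL}(\nu_{s+1}\|\mu_{s+1})&\le\mathbb E_b\,\mathrm{KL}(\nu_s\|\mu_{s,b})\\
&=\mathrm{KL}(\nu_s\|\mu_s)+\sum_\omega\nu_s(\omega)\,\mathbb E_b\ln\frac{\mu_s(\omega)}{\mu_{s,b}(\omega)}\\
&\le\mathrm{KL}(\nu_s\|\mu_s)+r\varepsilon^2/2 .
\end{aligned}$$
Since $\nu_0=\mu_0$, the claim follows by induction. □

*Proof of Theorem 5.1.* Let
$$r_0=\min\{n,\lfloor L/(2\varepsilon)\rfloor\},\qquad r=\min\{\lfloor n/2\rfloor,\lfloor L/(5p\varepsilon^2)\rfloor\}.$$
Since $L\ge\ln16$, we have $r_0\ge1$. It follows that $\max\{r_0,r\}=\Omega(\min\{n,E_p\})$. So it suffices to force error $r_0/2$ and, if $r\ge1$, error $r/2$, each with probability greater than $\beta$.

Suppose the error is below $r_0/2$ with probability at least $1-\beta$, both on the empty stream and on a stream listing $r_0$ users once each. An output below $r_0/2$ then has probability at least $1-\beta$ on the first stream and at most $\beta$ on the second. Applying privacy $r_0$ times gives $1-\beta\le e^{r_0\varepsilon}\beta\le\sqrt\beta$, which is false.

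Now let $r\ge1$, and take $\nu$ from Claim 5.2. An output above $3r/2$ has error at least $r/2$ on every $S_0(b)$. Any other output has error at least $r/2$ on every $S_1(b)$. One of these two events, call it $F$, has $\nu(F)\ge1/2$. Let $\theta$ index the streams on which $F$ is an error. Data processing gives
$$pr\varepsilon^2\ge\mathrm{KL}(\nu\|\mu^\theta)\ge\frac12\ln\frac1{\mu^\theta(F)}-\ln2 .$$
Hence $\mu^\theta(F)\ge\frac14e^{-2pr\varepsilon^2}\ge\frac14\beta^{2/5}>\beta$, where the last step uses $\beta\le1/16$. Since $\mu^\theta$ is an average over $b$, some stream $S_\theta(b)$ has error at least $r/2$ with probability greater than $\beta$. □

Theorems 3.5 and 5.1 together show that, for every $p\ge3$ and $N\ge2$, the optimal error for counting distinct users in $N$-bounded streams is $\Theta(\min\{n,E_p\})$.

## References

[1] C. Dwork, M. Naor, T. Pitassi, G. N. Rothblum, and S. Yekhanin. Pan-private streaming algorithms. In *ICS*, 2010.

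[2] V. Digalakis Jr., G. N. Karystinos, and M. N. Garofalakis. Improved pan-private stream density estimation. arXiv:2111.08784, 2021.

[3] D. Mir, S. Muthukrishnan, A. Nikolov, and R. N. Wright. Pan-private algorithms via statistics on sketches. In *PODS*, 2011.

[4] V. Balcer, A. Cheu, M. Joseph, and J. Mao. Connecting robust shuffle privacy and pan-privacy. In *SODA*, 2021.

[5] C. Dwork, F. McSherry, K. Nissim, and A. Smith. Calibrating noise to sensitivity in private data analysis. In *TCC*, 2006.

[6] B. Ghazi, P. Kamath, R. Kumar, and P. Manurangsi. Anonymized histograms in intermediate privacy models. arXiv:2210.15178, 2022.

[7] A. McGregor, I. Mironov, T. Pitassi, O. Reingold, K. Talwar, and S. Vadhan. The limits of two-party differential privacy. In *FOCS*, 2010.

[8] H. Buhrman, R. Cleve, M. Koucký, B. Loff, and F. Speelman. Computing with a full memory: catalytic space. In *STOC*, 2014.

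[9] A. Potechin. A note on amortized branching program complexity. In *CCC*, 2017. arXiv:1611.06632.

[10] J. Cook and I. Mertz. Trading time and space in catalytic branching programs. In *CCC*, 2022.

[11] R. Becker, S. Chakraborty, D. Chanda, A. Pavan, and N. V. Vinodchandran. Computing over data streams using catalytic space. arXiv:2607.08559, 2026.

[12] T. Kaplan, N. Kaplan, and H. Kaplan. Streaming with catalytic memory. arXiv:2607.09475, 2026.

[13] K. Amin, M. Joseph, and J. Mao. Pan-private uniformity testing. In *COLT*, 2020.

[14] A. Cheu and J. Ullman. The limits of pan privacy and shuffle privacy for learning and estimation. In *STOC*, 2021.

[15] W. Hoeffding. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 58:13–30, 1963.

[16] A. Chakrabarti and O. Regev. An optimal lower bound on the communication complexity of Gap-Hamming-Distance. In *STOC*, 2011.

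[17] C. McDiarmid. On the method of bounded differences. In *Surveys in Combinatorics*, pages 148–188, 1989.
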